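\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{remk}{\sc Remark}[section]
\newtheorem{examp}{\sc Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of the $P_0$ Criterion for Hidden $Z$-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article we give a short proof of a theorem of Jana, Dutta and Das: a hidden $Z$-matrix which maps some positive vector to a nonnegative vector is a $P_0$-matrix. The proof applies a one-line inequality twice. It needs no linear programming, no theory of $K$-matrices, no Schur complement, no induction and no limit. The same argument shows that a hidden $Z$-matrix of positive value is a $P$-matrix. We also obtain the $P_0$ property under a weaker hypothesis.

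\medskip
\noindent{\bf Keywords:} Hidden $Z$-matrix, $P_0$-matrix, $P$-matrix, minimum ratio, linear complementarity problem.

\medskip
\noindent{\bf AMS subject classifications:} 90C33, 15A15, 15B48.
\end{abstract}

\section{Introduction}
For a matrix $A\in R^{n\times n}$ and a vector $q\in R^n,$ the linear complementarity problem LCP$(q,A)$ asks for a vector $z\in R^n$ with
\begin{equation}
z\geq 0,\qquad q+Az\geq 0,\qquad z^T(q+Az)=0.
\end{equation}
The number of solutions, and the methods which can find them, depend on the class of $A$ and in particular on the signs of its principal minors. A full account is given in \cite{cps}.

Mangasarian \cite{mangasarian} found a class of matrices for which LCP$(q,A)$ reduces to one linear program, and Pang \cite{pang} studied this class under its present name. We call $A$ a hidden $Z$-matrix if
\begin{equation}\label{factor}
AX=Y,
\end{equation}
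\begin{equation}\label{hidden}
r^TX+s^TY>0
\end{equation}
for some $Z$-matrices $X,Y\in R^{n\times n}$ and some vectors $r,s\in R^n_+.$

Fiedler and Pt\'ak \cite{fiedler} showed that a $Z$-matrix $A$ belongs to $P_0$ whenever $Ax\geq0$ for some $x>0.$ Pang \cite{pang} showed that a hidden $Z$-matrix $A$ belongs to $P$ exactly when $Ax>0$ for some $x>0.$ Jana, Dutta and Das \cite[Theorem 3.2]{jana} carried the first of these results over to hidden $Z$-matrices. Their proof starts from a structure theorem \cite{cps}, by which $X$ is nonsingular and a $K$-matrix can be formed by taking each row from $X$ or from $Y.$ It continues with the inverse nonnegativity of $K$-matrices, the theorem of Fiedler and Pt\'ak, and an induction through Schur complements. Here we prove their theorem directly from (\ref{factor}) and (\ref{hidden}), with none of these tools.

Section 2 contains the notation and the one inequality that we need. In section 3 we prove the theorem, deduce the results of \cite{jana} on matrices of positive value, and compare the proof with earlier ones. We then weaken the hypothesis and illustrate this by an example.

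\section{Preliminaries}
All matrices and vectors are real, and inequalities between vectors are read componentwise. We write $R^n_+$ for the set of nonnegative vectors, $e$ for the vector of ones and $I$ for the identity matrix. For a nonempty set $\alpha\subseteq\{1,2,\ldots,n\},$ the principal submatrix of $A$ on $\alpha$ is $A_{\alpha\alpha},$ and $\det A_{\alpha\alpha}$ is a principal minor. The value $v(A)$ is the maximum of $\min_i(Ax)_i$ over all $x\geq0$ with $e^Tx=1.$ Thus $v(A)>0$ means that $Ax>0$ for some $x\geq0.$

A square matrix is called a\\
$-$ $Z$-matrix if it has no positive entry off the diagonal,\\
$-$ $P_0$-matrix if it has no negative principal minor,\\
$-$ $P$-matrix if each of its principal minors is positive,\\
$-$ $K$-matrix if it is both a $Z$-matrix and a $P$-matrix.

The following familiar observation is all that we use about $Z$-matrices.

\begin{lemma}\label{touch}
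Let $M$ be a $Z$-matrix. If $a\leq b$ and $a_i=b_i,$ then $(Ma)_i\geq(Mb)_i.$
\end{lemma}
\begin{proof}
We have $(Ma)_i-(Mb)_i=\sum_{j\neq i}M_{ij}(a_j-b_j)\geq0.$
\end{proof}

\section{Main results}
We begin with the only step which uses (\ref{hidden}). Its statement is known, being a consequence of the structure theorem. We prove it by taking a componentwise minimum, an idea from the least-element theory of Cottle and Pang \cite{cottlepang}.

\begin{lemma}\label{mono}
Let $A$ be a hidden $Z$-matrix with $X,Y,r,s$ as in (\ref{factor}) and (\ref{hidden}). If $Xu\geq0$ and $Yu\geq0,$ then $u\geq0.$ Moreover $X$ is nonsingular.
\end{lemma}
\begin{proof}
Let $m=\min(u,0)$ componentwise. Then $m\leq u,$ $m\leq0,$ and for each $i$ either $m_i=u_i$ or $m_i=0.$ Lemma \ref{touch}, with $a=m$ and accordingly $b=u$ or $b=0,$ gives $(Xm)_i\geq0$ and $(Ym)_i\geq0.$ Hence $(r^TX+s^TY)m\geq0.$ As $m\leq 0,$ (\ref{hidden}) forces $m=0,$ that is, $u\geq0.$

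If $Xu=0$ then $Yu=AXu=0.$ So $u\geq0$ and $-u\geq0,$ and $u=0.$
\end{proof}

Now we prove the theorem of Jana, Dutta and Das, together with a condition for a given minor to be positive.

\begin{theorem}\label{main}
Let $A$ be a hidden $Z$-matrix and let $x>0$ satisfy $Ax\geq0.$ Then $A$ is a $P_0$-matrix. Moreover $\det A_{\alpha\alpha}>0$ if $(Ax)_i>0$ for all $i\in\alpha.$
\end{theorem}
\begin{proof}
By Lemma \ref{mono} we can write $x=Xu,$ and $u\geq0$ because $Xu=x$ and $Yu=Ax$ are nonnegative. Take any $z\neq0$ and write $z=Xw.$ Replacing $z$ by $-z$ if necessary, assume that $w$ has a positive component. Let
\[
t=\min\{u_j/w_j : w_j>0\}\geq0,
\]
and let the minimum be attained at $i.$ Then $tw\leq u$ and $tw_i=u_i.$ Lemma \ref{touch}, applied to $X$ and to $Y=AX,$ gives
\begin{equation}\label{key}
tz_i\geq x_i\qquad\text{and}\qquad t(Az)_i\geq(Ax)_i.
\end{equation}

Let $\lambda$ be a real eigenvalue of $A_{\alpha\alpha},$ and take for $z$ a corresponding real eigenvector, extended by zeros outside $\alpha.$ By (\ref{key}) we have $tz_i>0.$ Hence $i\in\alpha,$ and
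\[
\lambda\,tz_i=t(Az)_i\geq(Ax)_i\geq0.
\]
Thus $\lambda\geq0,$ and $\lambda>0$ if $Ax$ is positive on $\alpha.$ Both assertions follow, since $\det A_{\alpha\alpha}$ is the product of the eigenvalues of $A_{\alpha\alpha}$ and the nonreal ones occur in conjugate pairs.
\end{proof}

The second assertion yields Theorems 3.3 and 3.4 of \cite{jana}. The latter is derived there from the theorem of Pang, which we do not need.

\begin{corol}\label{value}
A hidden $Z$-matrix $A$ with $v(A)>0$ is a $P$-matrix. In particular $v(A)\leq0$ for every singular hidden $Z$-matrix $A.$
\end{corol}
\begin{proof}
Take $y\geq0$ with $Ay>0.$ For small $\delta>0$ the vector $x=y+\delta e$ satisfies $x>0$ and $Ax>0.$ By Theorem \ref{main} all principal minors of $A,$ including $\det A,$ are positive.
\end{proof}

\begin{remk}
The proof in \cite{jana} can be shortened by standard means in two ways.
\begin{enumerate}
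\item[(i)] The induction can be replaced by the identity $\det A_{\alpha\alpha}\det X=\det W,$ where $W$ has the rows of $Y$ on $\alpha$ and those of $X$ elsewhere. One still needs $X^{-1}x>0,$ and then the theorem of Fiedler and Pt\'ak for $W$ and for $X.$
\item[(ii)] The theorem of Pang can be applied to $A+\epsilon I,$ which is a hidden $Z$-matrix for small $\epsilon>0,$ and then one lets $\epsilon\to0.$ This moves the work into the proof of that theorem, for which see \cite{cps} or \cite[Section 3]{klaus}.
\end{enumerate}
With the usual proofs of the quoted facts, both routes pass through the structure theorem. That theorem in turn rests on the existence of a basic feasible solution and on the characterizations of $K$-matrices; see \cite[Lemma 3.11]{klaus}. The proof above uses no such results. For $X=I$ and $Y=A$ it is a proof of the theorem of Fiedler and Pt\'ak, and the passage from that special case to all hidden $Z$-matrices costs only Lemma \ref{mono}.
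\end{remk}

\begin{remk}
The devices in the proof of Theorem \ref{main} are classical. The link between sign reversal, real eigenvalues of principal submatrices and principal minors is due to Fiedler and Pt\'ak \cite{fiedler}. The choice of an extremal ratio is the usual argument for diagonally dominant matrices. A combinatorial form of it for one $Z$-matrix appears in \cite[Theorem 5.4]{foniok}. Closest to (\ref{key}) is the use of a component of largest modulus to verify the $P$ property for the matrices of discounted games, which are built from quotients of two strictly diagonally dominant $Z$-matrices; see \cite{hansen}. What we add is that this argument needs no strict inequality for $Y,$ and that together with Lemma \ref{mono} it proves the whole theorem from the definition.
\end{remk}

It is noted in \cite{jana} that $x>0$ cannot be replaced by $x\geq0$ in Theorem \ref{main}. We show that zero components of $x$ are allowed wherever $Ax$ is positive. For this we combine (\ref{key}) with the well-known test by row-wise convex combinations of $I$ and $A$ (see \cite{johnson}), which we prove as we go.

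\begin{theorem}\label{weak}
Let $A$ be a hidden $Z$-matrix. If $x\geq0,$ $Ax\geq0$ and $x+Ax>0$ for some $x,$ then $A$ is a $P_0$-matrix.
\end{theorem}
\begin{proof}
For $\tau\in[0,1]^n$ let $T=\operatorname{diag}(\tau)$ and $B_\tau=I-T+TA.$ Let $\tau\in(0,1)^n$ and $z\neq0.$ The derivation of (\ref{key}) used only $x\geq0$ and $Ax\geq0.$ So, after a possible change of sign of $z,$ there are $t$ and $i$ with
\[
t(B_\tau z)_i\geq(1-\tau_i)x_i+\tau_i(Ax)_i>0.
\]
Therefore the continuous function $\det B_\tau$ has no zero in the connected set $(0,1)^n.$ As $\det B_0=1,$ it is positive on $(0,1)^n$ and hence nonnegative on $[0,1]^n.$ At the indicator vector of $\alpha$ it equals $\det A_{\alpha\alpha}.$
\end{proof}

The next example shows that Theorem \ref{weak} applies to more matrices than Theorem \ref{main}.

\begin{examp}
Let
\[
A=\left[\begin{array}{rr}1&1\\-1&0\end{array}\right],\quad
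X=\left[\begin{array}{rr}1&-1\\0&1\end{array}\right],\quad
Y=\left[\begin{array}{rr}1&0\\-1&1\end{array}\right],
\]
$r=(1,2)^T$ and $s=0.$ Then $AX=Y$ and $r^TX+s^TY=(1,1),$ so $A$ is a hidden $Z$-matrix. Since $(Ax)_2=-x_1,$ no $x>0$ satisfies $Ax\geq0.$ However $x=(0,1)^T$ gives $Ax=(1,0)^T,$ so $A$ is a $P_0$-matrix by Theorem \ref{weak}. Its principal minors are $1,$ $0$ and $1.$
\end{examp}

\section{Conclusion}
We have derived the $P_0$ criterion for hidden $Z$-matrices from the definition, by applying Lemma \ref{touch} first to a componentwise minimum and then to a minimum ratio. The resulting pair of inequalities (\ref{key}) also gives the $P$ property when the value is positive, and it extends the criterion to vectors $x$ with $x\geq0,$ $Ax\geq0$ and $x+Ax>0.$

\end{document}
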